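# A BRANCH-FREE METHOD OF PREFLOWS FOR THE MAXIMAL FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

For every oriented graph with $n$ vertices, $p$ arcs and given terminals, we construct a fixed sequence of $n^{2+o(1)}p$ additions, subtractions and minima that yields a maximal flow for all nonnegative real capacities. The previous estimate for such sequences was $O(n^2p^2)$.

**1.** Let $G=[V;U]$, $|V|=n$, $|U|=p$, be an oriented graph without loops, multiple arcs or isolated vertices, with source $s$, sink $t$ and capacities $c(u)\ge 0$. Put $\overline V=V\setminus\{s,t\}$. We write $\alpha(x)$ and $\beta(x)$ for the sets of arcs leaving and entering $x$, and $f(X)$ for the sum of a function $f$ over a set $X$.

A *flow* satisfies $0\le f\le c$ and $f(\alpha(x))=f(\beta(x))$ for $x\in\overline V$. It is *maximal* if $f(\alpha(s))-f(\beta(s))$ is as large as possible [1]. It is *dead-end* (blocking) if every path from $s$ to $t$ contains an arc with $f(u)=c(u)$.

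Dinic [2] obtained a maximal flow in $O(n^2p)$ operations from at most $n-1$ dead-end flows, each in a layered network of shortest paths, called a *manual*. Karzanov [3] lowered the estimate to $O(n^3)$ by introducing preflows. His assignments use only sums, differences, minima and maxima, but tests on the data decide which assignment is made next. We ask how much of these estimates survives when the tests are forbidden.

By a *program* we mean a sequence of operations $a+b$, $a-b$, $\min\{a,b\}$, each applied to capacities or to earlier results. The sequence may depend on $G,s,t$, but not on $c$. Its *depth* is the length of a longest chain of dependent operations. Every quantity in a program is a continuous function of $c$, so a program cannot even decide whether an arc is saturated. A program is realized by a neural network of rectified linear units (ReLU), with connections allowed to skip layers, whose size and depth are of the same order.

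Hertrich and Sering [4] showed that maximal flows can be computed without branching, by a network of size and depth $O(n^2p^2)$. A recent general theorem [5] gives programs of polynomial length for the optimal value over any family of integral polytopes admitting optimization in polynomial time. For the maximal flow, the estimate of [4] is the best earlier one known to us. We improve it by a factor $p/n^{o(1)}$.

**Theorem 1.** *For every $G,s,t$ there is an explicit program with*
$$n^2p\cdot 2^{O(\sqrt{\log n})}\ \text{ operations and depth }\ n^2\cdot 2^{O(\sqrt{\log n})}$$
*which computes a maximal flow exactly for all real capacities $c\ge0$. The same estimates hold for the size and depth of a ReLU network.*

Thus, up to a factor $n^{o(1)}$, Dinic's estimate holds without branching for all networks, and Karzanov's holds for networks with $p=O(n)$.

The difficulty is that the layers of the manual depend on $c$. Our program therefore acts on all arcs at every step, and can afford only about $n$ steps for each dead-end flow. Shiloach and Vishkin [6], and Goldberg and Tarjan [7], need $O(n)$ synchronous steps, but they keep the history of the flow in stacks. Scanning the whole history at every step would cost a program another factor $n$. We show that $n^{o(1)}$ recorded copies of the preflow suffice if the layers are switched on and off according to a fixed nested schedule.

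The return of the most recent additions first is taken from [3]. Trying the path lengths in turn, and bounding the flow by continuous quantities that vanish off the paths of the current length, is taken from [4]. Layers were grouped into blocks, for a different purpose, by Cherkassky [8] and Galil [9]. Nested schedules are familiar from the oblivious simulation of Pippenger and Fischer [10].

**2.** We first construct the manual. Adjoin to each arc $u$ a new reverse arc $\bar u$, and put $\bar{\bar u}=u$. From now on $\alpha$ and $\beta$ refer to this doubled graph. The *residual capacities* are initially $r(u)=c(u)$, $r(\bar u)=0$ for $u\in U$. A path is *positive* if $r>0$ on all its arcs.

The program has phases $k=1,\dots,n-1$. At the start of the $k$th phase the following condition will hold:
$$\text{every positive path from $s$ to $t$ has at least $k$ arcs.}\tag{1}$$

Consider the graph $D_k$ with vertices $s_0$, $t_k$ and $x_l$, where $x\in\overline V$, $1\le l\le k-1$. An arc $u=(x,y)$ has a copy $u_l=(x_{l-1},y_l)$ whenever both ends exist. This graph does not depend on $c$. Compute
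$$r'(u_k)=r(u),\qquad r'(u_l)=\min\{r(u),\,r'(\alpha(y_l))\}\quad(l=k-1,\dots,1),$$
$$r''(u_1)=r'(u_1),\qquad r''(u_l)=\min\{r'(u_l),\,r''(\beta(x_{l-1}))\}\quad(l=2,\dots,k),$$
and put
$$\gamma(u)=\sum_l r''(u_l),\qquad w_l(x)=r''(\beta(x_l)).$$

Let $O_0=\{s\}$ and $O_k=\{t\}$. For $0<l<k$, let the *layer* $O_l$ consist of the vertices reached after $l$ arcs on positive paths from $s$ to $t$ with exactly $k$ arcs. The program never computes these sets.

**Lemma 1.** *Suppose that* (1) *holds.*

1) *The layers are disjoint, $0\le\gamma\le r$, and every arc with $\gamma(u)>0$ leads from some $O_{l-1}$ to $O_l$.*

2) *For $x\in\overline V$ and $0<l<k$, we have $w_l(x)=\gamma(\beta(x))$ if $x\in O_l$, and $w_l(x)=0$ otherwise.*

3) *Let $f$ be a dead-end flow for the capacities $\gamma$. If every $r(u)$ is replaced by $r(u)-f(u)+f(\bar u)$, then* (1) *holds for $k+1$.*

*Proof.* By induction, $r'(u_l)>0$ exactly when $u_l$ begins a positive path to $t_k$. Hence $r''(u_l)>0$ exactly when $u_l$ lies on a positive path from $s_0$ to $t_k$. By (1), these paths correspond to the positive paths from $s$ to $t$ with $k$ arcs, and the latter are shortest positive paths. The vertices of $O_l$, $l<k$, are therefore at distance $l$ from $s$ along positive arcs. So each arc has at most one copy with $r''>0$, and each vertex has at most one copy incident to such arcs. This gives 1) and 2).

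If there is no positive path from $s$ to $t$ with $k$ arcs, then $\gamma=f=0$ and 3) is immediate. Otherwise let $\xi$ be any such path. Identify its arcs with their copies, so that $\gamma=r''$ along $\xi$.

Take the first arc $u=(x,y)$ of $\xi$ with $f=r''$. If $r''<r'$ on it, then $x\ne s$ and $f(u)=\gamma(\beta(x))$. All arcs entering $x$ would then be saturated, contrary to the choice of $u$. Thus $f=r'$ on some arc of $\xi$.

Now let $u=(x,y)$, $y\in O_l$, be the last arc of $\xi$ with $f=r'$. If $r'<r$ on it, then $y\ne t$ and $f(\alpha(y))\ge f(u)=r'(\alpha(y_l))$. This forces $f=r'$ on the next arc as well. Consequently $f(u)=r(u)$. Since $f(\bar u)=0$ by 1), the path $\xi$ ceases to be positive.

Every arc that becomes positive leads from some $O_l$ to $O_{l-1}$. So the old distance from $s$ still increases by at most one along each positive arc, and it decreases along the new ones. A positive path from $s$ to $t$ with at most $k$ arcs would therefore have been positive before, and we have excluded this. ∎

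It remains to find a dead-end flow for $\gamma$, using only the numbers $\gamma(u)$ and $w_l(x)$.

**3. Description of the algorithm.** Each arc carries a *preflow* $g(u)$ and a *reserve* $\rho(u)$. Initially $g=\gamma$, $\rho=0$ on $\alpha(s)$, and $g=0$, $\rho=\gamma$ on the other arcs. The *excess* of $x\in\overline V$ is
$$e(x)=g(\beta(x))-g(\alpha(x)).$$
A layer is *clear* if $e=0$ on it. A vertex $x\ne t$ is *closed* if $\rho(\alpha(x))=0$, and *open* otherwise. These terms are used only in the proofs.

We keep a list of *records*, which are earlier values of the function $g$, in the order in which they were made. The list begins with the zero function, which is never removed.

To *distribute* $d\ge0$ over numbers $a_1,\dots,a_m\ge0$ means to form the shares
$$\delta_i=\min\{d,\ a_1+\dots+a_i\}-\min\{d,\ a_1+\dots+a_{i-1}\}.$$
They satisfy $0\le\delta_i\le a_i$ and $\sum\delta_i=\min\{d,\sum a_i\}$.

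Let $A\subseteq\{1,\dots,k-1\}$ and $w_A(x)=\sum_{l\in A}w_l(x)$. The layers $O_l$, $l\in A$, and their vertices are called *active*. A *step with the set $A$* has three parts, each carried out simultaneously throughout the graph.

*Restriction.* For every arc $u=(x,y)$ with $y\in\overline V$, replace $\rho(u)$ by $\min\{\rho(u),\rho(\alpha(y))\}$.

*Completion.* For every $x\in\overline V$, put $d(x)=\min\{e(x),w_A(x)\}$. Distribute $d(x)$ over the numbers $\rho(u)$, $u\in\alpha(x)$. Add each share to $g(u)$, and subtract it from $\rho(u)$ and from $d(x)$. We say that $x$ *pushes* these shares.

*Balancing.* For every $x\in\overline V$, go through the records from the newest to the oldest. For the record $h$, distribute the remaining $d(x)$ over the numbers $g(u)-\min\{g(u),h(u)\}$, $u\in\beta(x)$. Subtract each share from $g(u)$ and from $d(x)$. We say that $x$ *returns* these shares.

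A step has the following properties.

$P1$. It preserves the inequalities $g\ge0$, $\rho\ge0$, $g+\rho\le\gamma$, $e\ge0$. No reserve increases, so a closed vertex stays closed.

$P2$. Nothing is pushed into a vertex that is closed at the start of the step.

$P3$. A vertex that returns a positive amount is closed at the end of the completion.

$P4$. An active vertex pushes or returns exactly the excess that it had at the start of the step. Other vertices push and return nothing.

Indeed, $e(x)\le\gamma(\beta(x))$. By Lemma 1, the initial value of $d(x)$ is therefore $e(x)$ at an active vertex and zero elsewhere. At the end of the completion,
$$d(x)\le e(x)\le g(\beta(x)),\tag{2}$$
so the balancing exhausts $d(x)$, at the latest on reaching the zero record. This gives $P4$ and $P1$. Property $P2$ is ensured by the restriction. Property $P3$ holds because $d(x)$ remains positive only if all reserves on $\alpha(x)$ have been used. Also, by Lemma 1, positive amounts are pushed only to the next layer and returned only to the preceding one.

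*The schedule.* Fix an integer $B\ge2$. The procedure $R_0(A)$ consists of three steps with the set $A$. For $j\ge1$ put
$$M_{j,i}=\{l:\ \lfloor l/B^{j-1}\rfloor\not\equiv i \pmod 3\},\qquad i=0,1,2.$$
The procedure $R_j(A)$ consists of $5B$ *rounds*. In each round, for $i=0,1,2$ in turn, we execute $R_{j-1}(A\cap M_{j,i})$ and then append the current $g$ to the list of records. At the end of $R_j(A)$ these $15B$ records are removed.

The sequence of sets, and the moments at which records are made and removed, do not depend on the capacities.

**Lemma 2.** *If $e=0$ on $\overline V$ after some number of steps, then $g$ is a dead-end flow for $\gamma$.*

*Proof.* We claim that every arc $u=(x,y)$ always satisfies at least one of the conditions
$$\text{(a)}\ \ g(u)+\rho(u)=\gamma(u);\qquad \text{(b)}\ \ y\in\overline V\ \text{ and }\ \rho(u)+e(y)\ge\rho(\alpha(y)).$$
Initially (a) holds. For $y\notin\overline V$ it is never disturbed. Let $y\in\overline V$.

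If the restriction lowers $\rho(u)$, it makes (b) true. Otherwise it preserves each of the conditions.

The completion preserves (a). The quantity $\rho(u)+e(y)-\rho(\alpha(y))$ is unchanged by a push along $u$ or out of $y$, and is not decreased by any other push. So (b) is preserved too.

If $y$ returns a positive amount in the balancing, then (b) holds by $P3$ and $P1$. Otherwise $g(u)$ and all reserves are unchanged, and $e(y)$ does not decrease. The claim is proved.

Now let $e=0$, so that $g$ is a flow. On any path from $s$ to $t$ take the last closed vertex $x$; there is one because $s$ is closed. The next arc $u=(x,y)$ has $\rho(u)=0$, and $y$ is either open or equal to $t$. Hence (b) fails, and (a) gives $g(u)=\gamma(u)$. ∎

The next assertion plays the part of Lemma 2 in [3]. By a *moment* we mean a time between steps.

**Lemma 3.** *Let $1\le a\le b\le k-1$. Suppose that a record $h$ is made at a moment $\tau$ when $O_a,\dots,O_b$ are clear, and is kept until the moment $\theta$. Suppose that between $\tau$ and $\theta$ the layer $O_{b+1}$ returns nothing and no vertex of $O_a$ becomes closed. Then $O_a$ returns nothing between $\tau$ and $\theta$.*

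*Proof.* We show by induction on the steps that $g\ge h$ on all arcs entering $O_a,\dots,O_{b+1}$. Restriction and completion do not decrease $g$, and on the arcs entering $O_{b+1}$ it never decreases.

Let $x\in O_a\cup\dots\cup O_b$. At the end of the completion, $g\ge h$ on $\alpha(x)$ and on $\beta(x)$. Also $h(\alpha(x))=h(\beta(x))$. Hence (2) gives
$$d(x)\le g(\beta(x))-h(\beta(x)).\tag{3}$$
By the induction hypothesis, every record newer than $h$ is at least $h$ on $\beta(x)$. Processing these records therefore keeps $g\ge h$ there, and it lowers both sides of (3) equally. When $h$ itself is processed, (3) shows that $d(x)$ is exhausted, with $g\ge h$ still true. The older records then change nothing. This completes the induction.

Suppose that $x\in O_a$ returns a positive amount. By (3), something has been pushed into $x$ since $\tau$. By $P2$ and $P1$, the vertex $x$ was open at $\tau$. By $P3$ it is now closed, contrary to the hypothesis. ∎

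**Lemma 4.** *Suppose that $A$ does not contain $2B^j+1$ consecutive integers, and that fewer than $B^{j-1}$ vertices become closed during an execution of $R_j(A)$. Then at its end all layers $O_l$, $l\in A$, are clear.*

*Proof.* We use induction on $j$. Let $I=\{a,\dots,b\}$ be a maximal interval in $A$. The layers $O_{a-1}$ and $O_{b+1}$ are inactive throughout the execution, so they push and return nothing.

Let $j=0$. Then $b\le a+1$ and no vertex becomes closed. If $a=b$, the assertion follows from $P4$. Let $b=a+1$. The closed vertices of $O_b$ receive nothing, by $P2$, and so have no excess after the first step. The open ones return nothing, by $P3$. Thus $O_a$ receives nothing in the second and third steps, and is clear after each of them. It pushes nothing in the third step, after which $O_b$ is clear as well.

Let $j\ge1$ and $q=B^{j-1}$. Divide the integers into *segments* of length $q$ according to the value of $\lfloor l/q\rfloor$. Call $l$ *quiet* if no vertex of $O_l$ becomes closed during the execution. Fewer than $q$ vertices become closed, so each segment contained in $I$ has a quiet index. Choose one in each such segment, and cut $I$ immediately before every chosen index.

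Since $|I|\le2Bq$, we obtain consecutive nonempty intervals $I_1,\dots,I_N$ with $N\le2B+1$. Each of $I_2,\dots,I_N$ begins with a quiet index. No $I_\nu$ meets three segments, since it would then have been cut in the middle one. Hence each $I_\nu$ lies in one of the sets $A\cap M_{j,i}$.

Call a round *good* if fewer than $B^{j-2}$ vertices become closed in it. Fewer than $B$ rounds fail to be good, so at least $4B+1\ge2N-1$ are good. The sets $A\cap M_{j,i}$ do not contain $2B^{j-1}+1$ consecutive integers. The induction hypothesis therefore gives the following fact.

$(*)$ *In every good round, for every $\nu$, there is a moment at which all layers with indices in $I_\nu$ are clear, and at which a record is made that is kept until the end of the execution.*

We use the first $N-1$ good rounds to stop the returns between the intervals. The layer following $I_N$ returns nothing. By $(*)$ and Lemma 3, the first layer of $I_N$ returns nothing after the first good round, provided $N\ge2$. This is the layer following $I_{N-1}$, so in the second good round the same argument applies to $I_{N-1}$, and so on down to $I_2$. Thus, after $N-1$ good rounds, the layer following each $I_\nu$ returns nothing for the rest of the execution.

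We use the next $N$ good rounds to clear the intervals. Nothing now enters the layers of $I_1$ from either side. By $(*)$ they become clear in the next good round, and by $P4$ they stay clear. From then on they push nothing, so nothing enters the layers of $I_2$. These become clear, and stay so, in the following good round. Continuing in this way, after $2N-1$ good rounds in all, every layer with index in $I$ is clear until the end of the execution. ∎

Put
$$\lambda=\lceil\sqrt{\log_2 n}\,\rceil,\qquad B=2^\lambda,\qquad J=\lambda+1.$$

**Theorem 2.** *Under condition* (1)*, the procedure $R_J(\{1,\dots,k-1\})$, started from the initial $g$ and $\rho$, ends with a dead-end flow for $\gamma$.*

*Proof.* We have $B^{J-1}=2^{\lambda^2}\ge n$. By $P1$, at most $n-2$ vertices ever become closed, and $k-1<2B^J$. By Lemma 4 the layers $O_1,\dots,O_{k-1}$ are clear at the end. Vertices outside the layers have no excess, since $\gamma=0$ on their arcs. It remains to apply Lemma 2. ∎

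**4. Estimate of the number of operations.** We now prove Theorem 1. The $k$th phase computes $\gamma$ and $w_l$, finds the flow of Theorem 2, and changes $r$ as in Lemma 1.

Condition (1) is trivial for $k=1$. By Lemma 1, after the last phase there is no positive path from $s$ to $t$. Each phase preserves the relations $r\ge0$ and $r(u)+r(\bar u)=c(u)$, $u\in U$, and also the conservation equations for the function $f^*(u)=r(\bar u)$, $u\in U$. So the final $f^*$ is a flow with no augmenting path, and it is maximal [1].

The graph $D_k$ has $O(np)$ vertices and arcs. The formulas of §2 thus take $O(np)$ operations and depth $O(n\log n)$. At most $3^J$ different sets $A$ occur in the steps. Since $n\le2p$, all the numbers $w_A(x)$ take $O(3^Jnp)$ operations and depth $O(\log n)$.

Because $\lambda^2\le\log_2n+2\sqrt{\log_2n}+1$, the number of steps in a phase is
$$3(15B)^J=3\cdot15^{\lambda+1}\,2^{\lambda^2+\lambda}=n\cdot2^{O(\sqrt{\log n})}.$$

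The list never has more than $15BJ+1$ records. Making or removing a record requires no operations, since a record only names quantities already computed. All partial sums of $m$ numbers can be formed with $O(m)$ additions in depth $O(\log 2m)$ [11], and the same estimates hold for a distribution. Hence a step takes $O(BJp)$ operations and depth $O(BJ\log n)$.

The numbers $3^J$, $BJ$ and $\log n$ are all $2^{O(\sqrt{\log n})}$. A phase therefore takes $np\cdot2^{O(\sqrt{\log n})}$ operations and depth $n\cdot2^{O(\sqrt{\log n})}$. There are $n-1$ phases, which gives the estimates for the program.

To obtain a ReLU network, represent each quantity $z$ by the two units $\max\{0,z\}$ and $\max\{0,-z\}$, and use $\min\{a,b\}=a-\max\{0,a-b\}$. Each operation then requires a bounded number of units. ∎

The program uses no multiplication or division, so integer capacities give an integer flow. None of its intermediate quantities exceeds $c(U)$ in absolute value.

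For dense networks Theorem 1 lowers the estimate from $O(n^6)$ to $n^{4+o(1)}$. This still falls short of the $O(n^3)$ attained in [3] with branching. We do not know whether a program with $n^{3+o(1)}$ operations exists for every network.

## BIBLIOGRAPHY

1. L. R. Ford, Jr. and D. R. Fulkerson, *Flows in networks*, Princeton Univ. Press, Princeton, N. J., 1962.

2. E. A. Dinic, *Algorithm for solution of a problem of maximum flow in a network with power estimation*, Soviet Math. Dokl. 11 (1970), 1277–1280.

3. A. V. Karzanov, *Determining the maximal flow in a network by the method of preflows*, Soviet Math. Dokl. 15 (1974), 434–437.

4. C. Hertrich and L. Sering, *ReLU neural networks of polynomial size for exact maximum flow computation*, Math. Programming, doi:10.1007/s10107-024-02096-x; arXiv:2102.06635.

5. *Virtual extended formulations from efficient optimization*, preprint, 2026, arXiv:2612.21167.

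6. Y. Shiloach and U. Vishkin, *An $O(n^2\log n)$ parallel max-flow algorithm*, J. Algorithms 3 (1982), 128–146.

7. A. V. Goldberg and R. E. Tarjan, *A parallel algorithm for finding a blocking flow in an acyclic network*, Inform. Process. Lett. 31 (1989), 265–271.

8. B. V. Cherkassky, *An algorithm for constructing a maximal flow in a network with complexity $O(n^2\sqrt p)$ operations*, Mathematical Methods for the Solution of Economic Problems 7 (1977). (Russian)

9. Z. Galil, *An $O(V^{5/3}E^{2/3})$ algorithm for the maximal flow problem*, Acta Informatica 14 (1980), 221–242.

10. N. Pippenger and M. J. Fischer, *Relations among complexity measures*, J. Assoc. Comput. Mach. 26 (1979), 361–381.

11. R. E. Ladner and M. J. Fischer, *Parallel prefix computation*, J. Assoc. Comput. Mach. 27 (1980), 831–838.
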